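# A Short Privacy Proof for Interval Observers with Truncated Laplace Input Perturbation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Degue and Le Ny proved that adding iid truncated Laplace noise to a signal gives $(\epsilon,\delta)$-differential privacy with respect to changes of $\ell_1$-norm at most $\rho$, over a finite or infinite horizon. We give a short, self-contained proof. Putting back one of the two discarded tails turns the scalar privacy inequality into a purely multiplicative one, which can then be applied to one coordinate at a time. The argument also shows that, for noise of scale $\rho/\epsilon$, the truncation radius known for a single number suffices for any number of samples. For $\delta<1/2$, no smaller radius works with this noise family and scale.**

## I. Introduction

Monitoring systems for traffic, public health or markets compute their estimates from signals that the participants wish to keep confidential. Differential privacy [1] limits what such estimates can reveal, and it has been adapted to filters and dynamical systems in [2]. The usual Laplace and Gaussian perturbations are unbounded, however. This makes them unsuitable for interval observers [3], whose guaranteed state enclosures rely on known bounds for all disturbances.

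For a single real number, Geng, Ding, Guo and Kumar [4] showed that Laplace noise can be truncated at an explicit radius. Degue and Le Ny [5, Theorem 2] extended the guarantee to vectors and signals, using a radius that increases with the number of samples, and built a private interval observer on it. Their proof covers the difference of two hypercubes by hyperrectangles, bounds the resulting integrals, and solves a concave program to find the worst shift. It then invokes a lemma of [2] to treat signals. For discrete noise in finite dimension, Ghazi et al. [6, Appendix A] combine the likelihood ratio bound on the common support with a tail estimate and a union bound. Their radius grows logarithmically with the number of terms in that bound. Numerically optimized bounded noise has also been used for private set-based estimation [7].

The contribution of this paper is a simpler proof of [5, Theorem 2], for all the parameters and horizons covered there. We add to each probability the mass $c$ of one discarded Laplace tail, and show that moving the input by $r$ in $\ell_1$-norm changes the sum by a factor of at most $e^{\epsilon r/\rho}$. In dimension one this follows from an inclusion between two sets, and across coordinates the factors multiply. There is no exceptional event to estimate and no worst shift to find. The conclusion is also stronger, because the scalar radius of [4] turns out to suffice for every horizon.

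Several ingredients are classical. The pointwise bound on the Laplace density is that of [1]. Chaining inequalities through intermediate inputs is the group privacy argument [8], and an additive offset is a familiar way to solve its recursion. The reduction to finite horizons, which we reprove, is the idea of [2, Lemma 2]. We have not seen the restored-tail argument, or the resulting radius for signals, in earlier work.

Section II recalls the model and the privacy requirement. Section III gives the proof and applies the result to the observer. Section IV evaluates the smaller radius on the example of [5].

*Notation.* We write $\|u\|_1$ for the sum of the absolute values of all entries of a vector or signal $u$, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors or matrices are entrywise. For a matrix $L$, let $L^+=\max\{L,0\}$ and $L^-=L^+-L$. For $m\le\infty$, the space $\mathbb R^m$ carries the product of the Borel $\sigma$-algebras.

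## II. Background

### A. System Model

As in [5], the measurements of $n$ possibly coupled agents are stacked in a vector $y_t\in\mathbb R^n$, with

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$

over the times $t=0,\dots,T$, where $T=\infty$ is allowed. The quantity of interest is $z_t=\Phi x_t$, with $\Phi\ge0$. The matrices $A,C,\Phi$ are public.

**Assumption 1.** *There are public vectors $\underline x_0,\overline x_0$ and public bounded signals $\underline w,\overline w,\underline v,\overline v$ such that $\underline x_0\le x_0\le\overline x_0$, $\underline w_t\le w_t\le\overline w_t$ and $\underline v_t\le v_t\le\overline v_t$ for all $t$.*

### B. Interval Observers and Problem Statement

An interval observer computes a lower and an upper bound on $x_t$ from the measurements. We use the standard condition on its gain.

**Assumption 2.** *A public matrix $L$ is given for which $A-LC$ is entrywise nonnegative and Schur stable.*

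The problem is to publish guaranteed bounds on $z_t$ while keeping $y$ private. Each agent adds bounded noise to its own measurements, and the observer sees only the perturbed signal. Assumptions 1 and 2 concern the observer alone and play no role in the privacy proof.

### C. Differential Privacy

Fix $\rho>0$. Two signals are *adjacent* when

$$\|y-\tilde y\|_1\le\rho. \tag{2}$$

**Definition 1.** *A randomized mechanism $M$ is $(\epsilon,\delta)$-differentially private if, for all adjacent $y,\tilde y$ and all measurable sets $S$,*

$$\mathbb P(M(y)\in S)\le e^\epsilon\,\mathbb P(M(\tilde y)\in S)+\delta. \tag{3}$$

Applying a fixed measurable map to the output of $M$ preserves (3), as one sees by taking the preimage of $S$.

## III. Analysis of the Differentially Private Interval Observer

Let $\epsilon,\delta,a>0$ and $\lambda=\rho/\epsilon$. Define on the whole real line

$$f(x)=\frac{e^{-|x|/\lambda}}{2\lambda(1-e^{-a/\lambda})}.$$

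The *truncated Laplace density of radius $a$* equals $f$ on $[-a,a]$ and vanishes elsewhere. Each of the two tails removed from $f$ has mass

$$c=\int_a^\infty f(x)\,dx=\frac1{2(e^{a/\lambda}-1)}. \tag{4}$$

A signal has $m=n(T+1)\le\infty$ scalar entries. The radius prescribed in [5] is

$$a_m=\lambda\ln\Big(1+e^\epsilon\,\frac{m(1-e^{-\epsilon/m})}{2\delta}\Big)\quad(m<\infty),\qquad a_\infty=\lambda\ln\Big(1+\frac{\epsilon e^\epsilon}{2\delta}\Big).$$

In particular, $a_1=\lambda\ln\big(1+\frac{e^\epsilon-1}{2\delta}\big)$ is the scalar radius of [4].

**Theorem 1.** *Let $\epsilon,\delta,\rho>0$ and $0\le T\le\infty$. Let the entries of $\zeta$ be iid truncated Laplace variables of scale $\lambda=\rho/\epsilon$ and radius $a\ge a_1$. Then the mechanism $\hat y=y+\zeta$ is $(\epsilon,\delta)$-differentially private for the adjacency relation (2). This applies in particular to $a=a_m$, which is the statement of [5, Theorem 2].*

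*Proof.* List the entries of each signal as a single sequence in $\mathbb R^m$. We show that for every measurable $S$ and all $y,\tilde y$ with $\|y-\tilde y\|_1<\infty$,

$$\mathbb P(y+\zeta\in S)+c\;\le\; e^{\|y-\tilde y\|_1/\lambda}\,\big[\mathbb P(\tilde y+\zeta\in S)+c\big]. \tag{5}$$

*One coordinate.* Let $m=1$. Since $\zeta$ is symmetric, we may assume $y\ge\tilde y$, after replacing $(y,\tilde y,S)$ by $(-y,-\tilde y,-S)$ if necessary. Put the right tail back by setting

$$S_y=\big(S\cap[y-a,\infty)\big)\cup(y+a,\infty).$$

This set is the disjoint union of $S\cap[y-a,y+a]$ and $(y+a,\infty)$, so

$$\mathbb P(y+\zeta\in S)+c=\int_{S_y}f(x-y)\,dx,$$

and likewise for $\tilde y$. Now $S_y\subseteq S_{\tilde y}$ because $y\ge\tilde y$, and $f(x-y)\le e^{|y-\tilde y|/\lambda}f(x-\tilde y)$ for all $x$ by the triangle inequality. This proves (5).

*Finitely many coordinates.* Suppose first that $y$ and $\tilde y$ differ only in entry $k$. Conditionally on the other entries of $\zeta$, the two events in (5) read $y_k+\zeta_k\in E$ and $\tilde y_k+\zeta_k\in E$, for the same Borel section $E$ of $S$. By independence, the scalar case applies. Averaging over the other entries leaves the constant $c$ unchanged and gives (5). For general $y,\tilde y$, change one entry at a time. The factors $e^{|y_k-\tilde y_k|/\lambda}$ multiply to $e^{\|y-\tilde y\|_1/\lambda}$.

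*Infinitely many coordinates.* Fix $y,\tilde y$. By the finite case, (5) holds for the measurable sets that depend on finitely many entries. These sets form an algebra generating the product $\sigma$-algebra. Moreover, (5) is preserved under increasing unions and decreasing intersections of sequences of sets. A class with these two closure properties that contains an algebra contains the generated $\sigma$-algebra (the monotone class theorem [9, Theorem 3.4]). Hence (5) holds for all measurable $S$.

*Conclusion.* For adjacent signals, (5) gives

$$\mathbb P(y+\zeta\in S)\le e^\epsilon\,\mathbb P(\tilde y+\zeta\in S)+c\,(e^\epsilon-1).$$

By (4), the inequality $c(e^\epsilon-1)\le\delta$ is equivalent to $a\ge a_1$. Finally, $a_m\ge a_1$ for every $m\le\infty$. Indeed, Bernoulli's inequality $1-q^m\le m(1-q)$ with $q=e^{-\epsilon/m}$ handles finite $m$, and $1-e^{-\epsilon}\le\epsilon$ handles $m=\infty$. $\square$

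**Remark 1.** For $\delta<1/2$ and $\lambda=\rho/\epsilon$, the condition $a\ge a_1$ is also necessary. Suppose $a<a_1$. Take $\tilde y=0$ and $y=(\rho,0,0,\dots)$, and let $S$ be the set of signals whose first entry exceeds $a$. Then $\mathbb P(\tilde y+\zeta\in S)=0$, while $\mathbb P(y+\zeta\in S)=\mathbb P(\zeta_1>a-\rho)$. The latter equals $c(e^\epsilon-1)>\delta$ if $a\ge\rho$, and exceeds $1/2$ if $a<\rho$. In both cases (3) fails.

For completeness, we derive the observer guarantee of [5, Theorem 3] for every radius allowed by Theorem 1. The argument is the usual one for positive error dynamics [3]. The total measurement error $\nu_t=v_t+\zeta_t$ lies between $\underline\nu_t=\underline v_t-a\mathbf 1$ and $\overline\nu_t=\overline v_t+a\mathbf 1$. Starting from $\underline x_0$ and $\overline x_0$, the observer computes

$$\begin{aligned}
\underline x_{t+1}&=(A-LC)\underline x_t+L\hat y_t+\underline w_t-L^+\overline\nu_t+L^-\underline\nu_t,\\
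\overline x_{t+1}&=(A-LC)\overline x_t+L\hat y_t+\overline w_t-L^+\underline\nu_t+L^-\overline\nu_t.
\end{aligned} \tag{6}$$

**Theorem 2.** *Under Assumptions 1 and 2, with noise as in Theorem 1, publishing $\underline x$ and $\overline x$ is $(\epsilon,\delta)$-differentially private. Moreover, $\underline x_t\le x_t\le\overline x_t$ and $\Phi\underline x_t\le z_t\le\Phi\overline x_t$ for all $t$, and the errors $\underline e=x-\underline x$ and $\overline e=\overline x-x$ are bounded signals.*

*Proof.* The estimates are a fixed measurable function of $\hat y$, so privacy follows from Theorem 1. By (1), we have $x_{t+1}=(A-LC)x_t+L\hat y_t+w_t-L\nu_t$. Comparing with (6) gives

$$\begin{aligned}
\underline e_{t+1}&=(A-LC)\underline e_t+(w_t-\underline w_t)+L^+(\overline\nu_t-\nu_t)+L^-(\nu_t-\underline\nu_t),\\
\overline e_{t+1}&=(A-LC)\overline e_t+(\overline w_t-w_t)+L^+(\nu_t-\underline\nu_t)+L^-(\overline\nu_t-\nu_t).
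\end{aligned} \tag{7}$$

The initial errors, the matrix $A-LC$ and all the forcing terms are nonnegative, so both errors remain nonnegative. The bounds on $z_t$ follow from $\Phi\ge0$. The errors are bounded because the forcing terms are bounded and $A-LC$ is Schur stable. $\square$

## IV. Numerical Example

Adding the two equations in (7) shows that the width $\Delta_t=\overline x_t-\underline x_t$ is deterministic:

$$\Delta_{t+1}=(A-LC)\Delta_t+(\overline w_t-\underline w_t)+(L^++L^-)(\overline v_t-\underline v_t+2a\mathbf 1).$$

The effect of the radius can therefore be computed without simulation.

The market example of [5] has five firms, $C=I$ and $\Phi=\mathbf 1^{\mathrm T}$, with all entries of $w$ and $v$ in $[0,1]$. Its parameters are $T=\infty$, $\rho=1$, $\epsilon=\ln3$ and $\delta=0.1$. For the gain chosen there, each row of $A-LC$ sums to $0.0007$ and each row of $L^++L^-$ sums to $0.9999$. Hence the width of the interval for $z_t$ converges to

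$$5\cdot\frac{1+0.9999\,(1+2a)}{0.9993}.$$

The radius $a_\infty\approx2.604$ used in [5] gives a width of about $36.1$. The radius $a_1\approx2.183$ gives about $31.8$, with the same privacy parameters.

## V. Conclusion

Once the mass of one discarded tail is added to the output probabilities, iid truncated Laplace noise satisfies the same multiplicative inequality as ordinary Laplace noise. The privacy theorem of Degue and Le Ny follows by changing one coordinate at a time. Under $\ell_1$ adjacency, the argument also lets their observer use the scalar truncation radius for any number of agents and any horizon.
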